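\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\algname}[1]{{\sf #1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

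\title{Learned clipping for robust sparse location estimation\\ under arbitrary symmetric noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the estimation of a $k$-sparse vector in $\R^d$ from noisy observations, an $\eps$-fraction of which are outliers. The known polynomial-time algorithms with $\mathrm{poly}(k,\log d)$ samples need moment assumptions, and for general heavy-tailed noise their error stops at $\sqrt{\eps}$. We remove both restrictions for every centrally symmetric noise of bounded scale, including noise with no expectation. For each even $t\geq 2$, a one-pass algorithm with $d^{O(t)}$ time per observation has error $O(\eps^{1-1/t}+\sqrt{k\log(dn)/n})$ as soon as $n\geq\widetilde O(k^t)$. The exponent of $k$ is exact: statistical query algorithms need $\Omega(k^{t+2})$ samples to reach error $o(\eps^{1-1/t})$, even for sub-Gaussian symmetric noise. The algorithm clips smoothed stochastic gradients onto a convex set that is learned from the data. It tolerates Huber and total variation contamination, and more generally adversaries who see the past and the present but not the future.
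\end{abstract}

\section{Introduction}

This paper concerns robust sparse location estimation, whose algorithmic study was started in~\cite{bdls}. An unknown vector $\mu\in\R^d$ has at most $k$ nonzero coordinates. A statistician receives $X_1,\dots,X_n$. Most observations have the form $\mu+\xi$, where $\xi$ is noise, and an $\eps$-fraction are arbitrary. The goal is to compute $\hat\mu$ in polynomial time, from $n=\mathrm{poly}(k,\log d,1/\eps)$ observations, so that
\[
\|\hat\mu-\mu\|_2
\]
is bounded by a function of $\eps$ that depends on neither $k$ nor $d$.

Algorithms for heavy-tailed noise, such as that of~\cite{dklp}, have three ingredients:
\begin{itemize}
\item truncate each coordinate at a fixed level, so that empirical moments concentrate entry by entry;
\item use a semidefinite relaxation to look for a sparse direction with an abnormally large moment;
\item remove the observations responsible for that moment, and repeat.
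\end{itemize}
This scheme needs the clean data to have small moments. If they do not, a large moment is no evidence of corruption.

For symmetric noise, no moments are needed from the statistical point of view. Medians along all sparse directions locate $\mu$, but there are $d^{\Omega(k)}$ directions to examine. A natural efficient substitute is to clip the observations, because an odd transformation of symmetric noise remains centered. The two usual clipping rules both fail. Clipping to a Euclidean ball of the typical radius $\sqrt d$ leaves coordinates of size $\sqrt d$. Clipping each coordinate can create large moments that were absent from the data. For example, let $\xi$ be a random sign times a vector of i.i.d.\ skewed variables with mean $0$ and variance $1$. Then $\xi$ is symmetric and has identity covariance. If clipping moves the mean of each skewed variable to $c\neq0$, the clipped vector has variance at least $c^2k$ in a $k$-sparse direction.

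We therefore ask whether symmetry alone allows efficient robust sparse estimation, and how many observations each level of accuracy costs.

\subsection{Related works}

For Gaussian noise with identity covariance, the authors of~\cite{bdls} obtain error $\widetilde O(\eps)$ from $\widetilde O(k^2/\eps^2)$ observations. The quadratic dependence on $k$ is necessary for statistical query (SQ) algorithms~\cite{dks}. For heavy tails, the algorithm of~\cite{dklp} has error $O(\sqrt\eps)$ with $O(k^2\log d/\eps)$ observations. It assumes bounded covariance and bounded fourth moments of the coordinates. The recent work~\cite{ip} gives a faster algorithm under the same assumptions. Error $O(\eps^{1-1/t})$ is obtained in~\cite{dkkpp} from $(k\log d)^{O(t)}/\eps^2$ observations, for light-tailed noise whose $t$-th moments have a sum-of-squares certificate. That paper also proves an SQ lower bound of $k^{\Omega(t)}$, and it reaches error $\widetilde O(\eps)$ for Gaussians with unknown covariance. By~\cite{dhpt}, all sub-Gaussian distributions have moment certificates.

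Without sparsity, the center of a symmetric distribution can be estimated robustly and without moments by estimators for which only exponential-time algorithms are known~\cite{cgr,zjs,pbr}. The question of efficient estimators was raised in~\cite{pbr}. Novikov, Steurer and Tiegel~\cite{nst} answered it for elliptical noise and for noise whose coordinates have independent signs. They combine filtering with a fixed clipping rule suited to each family, and they do not exploit sparsity. Minimax rates under constraints on $\mu$, including the case of symmetric noise with finite variance, are studied in~\cite{ppn}. To our knowledge, no efficient sparse estimator was known for general symmetric noise, even under Huber contamination.

Our starting point comes from bandits. Dorn, Katrutsa, Latypov and Pudovikov~\cite{dorn}, building on~\cite{puchkin}, estimate the reward of an arm by running clipped SGD on $\frac12(x-\mu)^2$ with a Gaussian-smoothed gradient estimate. Symmetry keeps the robustified gradient centered, so their rates do not deteriorate with the tails. We use the same principle together with a freedom that matters in high dimension: \emph{every} odd clipping rule is centered, so a new rule may be chosen for each observation.

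Several other tools are borrowed. Regret minimization over directions is a known way to organize robust mean estimation~\cite{dhl,hlz}. Our relaxations are the semidefinite program of~\cite{dgjl} and its higher-order analogue, in the spirit of~\cite{hl,kss,dkkpp}. The learners are constrained versions of the exponentiated gradient method~\cite{kw}. The recovery step is a variant of the Dantzig selector, analyzed through a restricted eigenvalue~\cite{ct,brt}. The lower bound uses the hidden-direction method of~\cite{dks}.

\subsection{Contributions}

We work under the following assumption. It allows dependent coordinates, discrete noise, and noise with no finite moment of any order.

\begin{assumption}\label{as:model}
The vector $\mu\in\R^d$ is $k$-sparse. For each $i$, the conditional law $Q_i$ of $X_i$ given the past is within total variation distance $\eps$ of the law of $\mu+\xi_i$, where the law of $\xi_i$ may depend on the past and satisfies:
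\begin{itemize}
\item $\xi_i$ and $-\xi_i$ have the same law (symmetry);
\item $\PP(|\ip{v}{\xi_i}|\leq\rho)\geq\alpha$ for every unit vector $v$ (scale).
\end{itemize}
\end{assumption}

The past includes all randomness that the algorithm has used so far. The parameters $k$, $\eps$, $\rho>0$ and $\alpha\in(0,1]$ are known. Symmetric noise with covariance at most $I$ satisfies the assumption with $\rho=2$ and $\alpha=3/4$.

In Subsection~\ref{sec:clip} we show that clipping onto any sufficiently large symmetric convex set preserves a constant part of the signal. In Subsections~\ref{sec:learn} and~\ref{sec:alg} two online learners choose this set, which gives the algorithm \algname{Learned-Clip}. In Subsections~\ref{sec:stage} and~\ref{sec:main} we prove that for each fixed even $t\geq2$,
\[
\|\hat\mu-\mu\|_2=O\left(\rho\,\eps^{1-1/t}+\rho\sqrt{\frac{k\log(dn/\delta)}{n}}\right)
\qquad\text{whenever } n\geq\widetilde O(k^t),
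\]
with probability at least $1-\delta$. Thus error $O(\rho\sqrt\eps)$ takes $\widetilde O(k^2+k/\eps)$ observations and no moments, in place of the $\widetilde O(k^2/\eps)$ observations and four moments of~\cite{dklp}. Error $O(\rho\eps^{1-1/t})$ needs neither the light tails nor the certificates of~\cite{dkkpp}. In Section~\ref{sec:lower} we prove an SQ lower bound with the same exponent of $k$ for every even $t$.

These comparisons have two limits. The papers~\cite{dklp,dkkpp} do not assume symmetry. They also allow the adversary to inspect the entire sample before corrupting it. Assumption~\ref{as:model} includes Huber's model and the total variation model used for streaming algorithms~\cite{dkpp}, but it excludes such look-ahead. Our lower bound holds already in Huber's model.

\section{Robust sparse estimation via clipped stochastic gradients}

Fix an even $t\geq2$ and $\delta\in(0,1)$. Throughout this section and its proofs, constants denoted by $c$ or $C$ depend only on $\alpha$ and $t$. We put
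\begin{gather*}
a=\frac{\alpha}{64},\qquad R=1+\Big(\frac4\alpha\Big)^{3/2},\qquad A=56R^2\sqrt t,\qquad s=512k,\\
\ell=\log\frac{dn}{\delta},\qquad N_0=k^{t/2}(k+\ell)^{t/2}\,\ell,\qquad
\gamma(N)=\eps^{1-1/t}+\sqrt{\frac{k\ell}{N}}.
\end{gather*}
We assume $n\geq3$, so that $\ell\geq1$. The approximately sparse directions and the associated norm are
\[
V=\{v:\ \|v\|_2\leq1,\ \|v\|_1\leq\sqrt s\},\qquad \|e\|_V=\max_{v\in V}\ip{v}{e}.
\]
The operator $H_k$ keeps $k$ coordinates of largest absolute value and sets the others to zero. For matrices and tensors, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\ip{\cdot}{\cdot}$ are entrywise.

\subsection{Clipping onto convex sets}\label{sec:clip}

Let $\mathcal W$ be the set of positive semidefinite $d\times d$ matrices of trace $1$. For $W\in\mathcal W$ write $\ip{x}{y}_W=x^\top Wy$ and $\|x\|_W^2=\ip{x}{x}_W$.

\begin{definition}\label{def:clip}
Let $K=-K\subset\R^d$ be nonempty, compact and convex, and let $W\in\mathcal W$. A \emph{$(K,W)$-clipping map} is a measurable odd map $F:\R^d\to K$ such that
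\[
\|F(y)-y\|_W^2\leq\min_{f\in K}\|f-y\|_W^2+2a\qquad\text{for all }y.
\]
\end{definition}

Any deterministic solver $G$ with values in $K$ and this accuracy gives such a map. Indeed, $F(y)=(G(y)-G(-y))/2$ is odd, and it has the other two properties by convexity.

For $z\sim\cN(0,I)$, the matrix $\EE[F(y+z)z^\top]$ is the Jacobian of the smoothed map $y\mapsto\EE F(y+z)$. The next theorem bounds its inner product with $W$ from below. The bound does not depend on $d$ or on the shape of $K$, and $y$ may lie far outside $K$.

\begin{theorem}[Sensitivity of clipping]\label{thm:sens}
Let $z\sim\cN(0,I)$ and suppose that $\PP(4R^2z\notin K)\leq1/48$. Then every $(K,W)$-clipping map satisfies, for all $y\in\R^d$,
\[
\EE\ip{z}{F(y+z)}_W\geq\tfrac14\,\mathbf 1\{\|y\|_W\leq R\}-a.
\]
\end{theorem}
See Appendix~\ref{app:sens} for the proof.

\subsection{Learning the clipping set}\label{sec:learn}

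For a $t$-tensor $U$, let $\mat(U)$ be its $d^{t/2}\times d^{t/2}$ flattening. Define
\[
\mathcal U=\{U\in(\R^d)^{\otimes t}:\ U\text{ is symmetric},\ \mat(U)\succeq0,\ \tr\mat(U)\leq1\}.
\]
One learner plays in $\mathcal U$ and looks for sparse directions in which the clipped gradients have a large $t$-th moment. The other plays in $\mathcal W$ and looks for sparse directions in which clipping has removed the signal.

Both use the same rule. Let $(\mathcal D,m)$ be $(\mathcal U,t)$ or $(\mathcal W,2)$. A probability vector $w=(w^+,w^-)$ on $[d]^m\times\{+,-\}$ represents the tensor $T(w)=s^{m/2}(w^+-w^-)$. After receiving gain tensors $G_1,\dots,G_{i-1}$, the learner plays $T(w_i)$, where
\begin{equation}\label{eq:ftrl}
w_i=\arg\max_{w:\,T(w)\in\mathcal D}\Big\{\eta_m\sum_{j<i}\ip{w^+-w^-}{G_j}+\Ent(w)\Big\},
\qquad \eta_m=\frac{c_0}{(k+\ell)^{m/2}}.
\end{equation}
Here $\Ent$ is the Shannon entropy and $c_0$ is a small constant. We use the standard second-order regret bound.

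\begin{lemma}\label{lem:regret}
Suppose that $\eta_m\|G_i\|_\infty\leq1$ for $i\leq N$. Then every $D\in\mathcal D$ with $\|D\|_1\leq s^{m/2}$ satisfies
\[
\sum_{i=1}^N\ip{D-T(w_i)}{G_i}\leq s^{m/2}\Big(\frac{\log(2d^m)}{\eta_m}
+\eta_m\sum_{i=1}^N\sum_{I\in[d]^m}(w^+_{i,I}+w^-_{i,I})\,G_{i,I}^2\Big).
\]
\end{lemma}
A proof is included in Appendix~\ref{app:regret}.

The \emph{coordinate marginal} of $w$ is the law of $I_q$, where $(I,\pm)$ is drawn from $w$ and $q$ is uniform in $[m]$. Let $U_i$ and $W_i$ be the plays of the two learners, and let $\pi_i$ be the average of their coordinate marginals. The clipping set for observation $i$ is
\begin{equation}\label{eq:K}
K_i=\Big\{f:\ \ip{U_i}{f^{\otimes t}}\leq A^t,\quad \|f\|_{W_i}\leq A,\quad
\sum_{j=1}^d\pi_{i,j}f_j^{2t}\leq A^{2t},\quad \|f\|_\infty\leq A\sqrt\ell\Big\}.
\end{equation}
The first constraint limits the influence of outliers. The other three limit the size of the feedback that the learners receive. They make it possible to learn from $\widetilde O(k^t)$ observations, whatever the tails of the noise.

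\subsection{\algname{Learned-Clip} algorithm}\label{sec:alg}

The vector $X_i-x$ is a negative stochastic gradient of $\frac12\|x-\mu\|_2^2$. One stage rescales, smooths and clips a batch of these vectors, and then averages them. Clipping attenuates the gradient by an unknown matrix. The stage estimates this matrix from the added Gaussian noise and inverts it on sparse vectors.

\begin{algorithm}[ht]
\caption{\algname{Stage}$(x,\sigma,\tau,N)$}\label{alg:stage}
\begin{algorithmic}[1]
\REQUIRE $k$-sparse point $x$, smoothing scale $\sigma$, relative radius $\tau$, batch size $N$.
\STATE Start new copies of the two learners~\eqref{eq:ftrl}.
\FOR{$i=1,\dots,N$}
\STATE Obtain $U_i,W_i,\pi_i$, form $K_i$ by~\eqref{eq:K}, and let $F_i$ be a $(K_i,W_i)$-clipping map.
\STATE Read the next observation $X_i$ and draw an independent $z_i\sim\cN(0,I)$.
\STATE Set $f_i=F_i\big((X_i-x)/\sigma+z_i\big)$.
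\STATE Give the gain $f_i^{\otimes t}$ to the learner on $\mathcal U$ and the gain $-f_iz_i^\top$ to the learner on $\mathcal W$.
\ENDFOR
\STATE Set $\bar f=\frac1N\sum_if_i$ and $J=\frac1N\sum_if_iz_i^\top$.
\STATE Find $\hat\Delta\in\arg\min\{\|\bar f-J\Delta'\|_V:\ \|\Delta'\|_1\leq\sqrt{2k}\,\tau\}$.
\RETURN $x^+=H_k(x+\sigma\hat\Delta)$.
\end{algorithmic}
\end{algorithm}

The full algorithm starts from coordinate medians and repeats this stage while reducing the smoothing scale. It uses the constant $C_1$ of Theorem~\ref{thm:stage} below, and $\tau_*=1/(8C_1)$.

\begin{algorithm}[ht]
\caption{\algname{Learned-Clip}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Sample size $n$ and parameters $k,t,\eps,\rho,\alpha,\delta$.
\STATE Let $x_0$ be $H_k$ of the coordinatewise median of the first $\lfloor n/3\rfloor$ observations.
\STATE Set $r_0=3\rho\sqrt k$ and $L=\lceil\log_2n\rceil$.
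\FOR{$j=1,\dots,L$}
\STATE Set $N_j=\lfloor n/(3L)+2^{j-L}n/6\rfloor$ and $\sigma_j=\max\{\rho,\,r_{j-1}/\tau_*\}$.
\STATE Set $x_j=\algname{Stage}(x_{j-1},\sigma_j,r_{j-1}/\sigma_j,N_j)$ and $r_j=r_{j-1}/2+C_1\rho\gamma(N_j)$.
\ENDFOR
\RETURN $\hat\mu=x_L$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence of one stage}\label{sec:stage}

\begin{theorem}[Convergence of \algname{Stage}]\label{thm:stage}
There are constants $c_0>0$ and $C_0,C_1\geq1$ with the following property. Let Assumption~\ref{as:model} hold with $\eps\leq\alpha/4$, and condition on the past at the start of the stage. Suppose that $x$ is $k$-sparse, $\sigma\geq\rho$, $\tau\leq1$, $\|x-\mu\|_2\leq\sigma\tau$ and $C_0N_0\leq N\leq n$. Then, with probability at least $1-6\delta/n^2$,
\[
\|x^+-\mu\|_2\leq\sigma\Big(\frac\tau4+C_1\tau^2+C_1\gamma(N)\Big).
\]
\end{theorem}
See Appendix~\ref{app:stage} for the proof.

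\subsection{Convergence of \algname{Learned-Clip}}\label{sec:main}

\begin{theorem}[Convergence of \algname{Learned-Clip}]\label{thm:main}
For every $\alpha\in(0,1]$ and even $t\geq2$ there are $c,C>0$ such that the following holds. Suppose that Assumption~\ref{as:model} holds with $\eps\leq c$, and that
\[
n\geq C\,k^{t/2}(k+\ell)^{t/2}\,\ell\,\log n,\qquad \ell=\log(dn/\delta).
\]
Then \algname{Learned-Clip} reads at most $n$ observations, each once, and with probability at least $1-\delta$,
\[
\|\hat\mu-\mu\|_2\leq C\rho\left(\eps^{1-1/t}+\sqrt{\frac{k\ell}{n}}\right).
\]
\end{theorem}
See Appendix~\ref{app:main} for the proof.

\begin{remark}[Running time]
Each step solves explicit convex programs in $d^{O(t)}$ variables. The convexity of $K_i$ is checked in Appendix~\ref{app:stage}. The time per observation is therefore $d^{O(t)}$, times a polynomial in $\ell$ and the bit length of the input. Definition~\ref{def:clip} already allows an inexact projection. We treat the other programs as solved exactly, but feasible solutions of inverse polynomial accuracy suffice. An $\ell_1$ error $\nu$ in $w_i$ changes the $i$-th terms of Lemma~\ref{lem:regret} by at most $2\nu s^{m/2}\|G_i\|_\infty$. An error $\nu$ in the objective for $\hat\Delta$ adds at most $2\sigma\nu/a$ to the bound of Theorem~\ref{thm:stage}.
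\end{remark}

When two populations are compared, symmetry comes for free, and the noise can be arbitrary.

\begin{corollary}[Sparse shift of an arbitrary distribution]
Let $P$ be a distribution on $\R^d$ such that each projection onto a unit vector gives mass at least $\alpha$ to some interval of length $\rho$. Let $\mu$ be $k$-sparse. Suppose that we observe two independent i.i.d.\ samples, whose laws are within total variation distance $\eps$ of $P$ and of its translate by $\mu$. Then $\mu$ can be estimated as in Theorem~\ref{thm:main}, with $(\alpha^2,2\eps)$ in place of $(\alpha,\eps)$.
\end{corollary}
\begin{proof}
Apply the algorithm to differences of paired observations. The difference of two independent draws from $P$ is symmetric. Its projection is at most $\rho$ in absolute value whenever both projections fall in the given interval.
\end{proof}

\section{Lower bound}\label{sec:lower}

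An SQ algorithm accesses a distribution $Q$ through the oracle $\mathrm{VSTAT}(n)$ of~\cite{fgrvx}, which models estimation from $n$ observations. Given $q:\R^d\to[0,1]$ with $p=\EE_Qq$, the oracle returns any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

Let $\mathcal Q_{k,\eps}$ consist of the mixtures $(1-\eps')P+\eps'P'$, where $\eps'\leq\eps$, the law $P'$ is arbitrary, and $P$ is symmetric about a $k$-sparse vector $\mu$ and has covariance at most $2I$. By Chebyshev's inequality, these mixtures satisfy Assumption~\ref{as:model} with $\rho=5$ and $\alpha=0.9$.

\begin{theorem}\label{thm:lower}
Fix an even $t\geq2$, a number $0<\eps\leq10^{-t}$ and an integer $B\geq1$. There are $c,k_0>0$, depending only on these parameters, such that for $k\geq k_0$ and $d\geq k^3$ the following holds. No algorithm that makes at most $d^B$ queries to $\mathrm{VSTAT}(n)$ with $n\leq ck^{t+2}$ achieves
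\[
\|\hat\mu-\mu\|_2\leq\frac{\eps^{1-1/t}}{60\sqrt t}
\]
with probability $1/2$ on every member of $\mathcal Q_{k,\eps}$. For $n\leq ck^2$, the same is true of any fixed target error, with $c$ also depending on that target. In both cases the hard noise is sub-Gaussian with an absolute constant.
\end{theorem}
See Appendix~\ref{app:lower} for the proof.

\begin{remark}
Fix an even $t\geq4$ and a sufficiently small $\eps$. Consider any target error between $C\rho\eps^{1-1/t}$ and a small constant times $\rho\eps^{1-1/(t-2)}$. Theorem~\ref{thm:main} attains it with $\widetilde O(k^t)$ observations. Theorem~\ref{thm:lower}, applied with $t-2$, shows that efficient SQ algorithms need $\Omega(k^t)$. For fixed targets above $C\rho\sqrt\eps$, both exponents equal $2$. The sample size thus grows in steps $k^2,k^4,k^6,\dots$, which give errors $\eps^{1/2},\eps^{3/4},\eps^{5/6},\dots$. The remaining term $\sqrt{k\ell/n}$ is, up to the argument of the logarithm, the minimax rate for uncontaminated Gaussian noise.
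\end{remark}

\section{Conclusion and future work}

Central symmetry can replace all moment assumptions in efficient robust sparse estimation. It leaves the clipping rule free, and a learned rule supplies the moment bounds that earlier algorithms had to assume. The resulting sample size matches an SQ lower bound in the exponent of $k$ at each accuracy $\eps^{1-1/t}$.

Our proof uses the fact that each clipping map is chosen before its observation is drawn. Whether the same exponents hold against an adversary who sees the whole sample remains open. We have not optimized the constants or the running time, and we report no experiments. Replacing the semidefinite programs by cheaper learners would be the first step toward a practical method.

\begin{thebibliography}{99}

\bibitem{bdls} S.~Balakrishnan, S.~S. Du, J.~Li, and A.~Singh. Computationally efficient robust sparse estimation in high dimensions. In \emph{COLT}, 2017.

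\bibitem{dklp} I.~Diakonikolas, D.~M. Kane, J.~C.~H. Lee, and A.~Pensia. Outlier-robust sparse mean estimation for heavy-tailed distributions. In \emph{NeurIPS}, 2022.

\bibitem{dks} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

\bibitem{ip} G.~Iakovidis and A.~Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701, 2026.

\bibitem{dkkpp} I.~Diakonikolas, D.~M. Kane, S.~Karmalkar, A.~Pensia, and T.~Pittas. Robust sparse mean estimation via sum of squares. In \emph{COLT}, 2022.

\bibitem{dhpt} I.~Diakonikolas, S.~B. Hopkins, A.~Pensia, and S.~Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. In \emph{STOC}, 2025.

\bibitem{cgr} M.~Chen, C.~Gao, and Z.~Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Annals of Statistics}, 46(5), 2018.

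\bibitem{zjs} B.~Zhu, J.~Jiao, and J.~Steinhardt. When does the Tukey median work? arXiv:2001.07805, 2020.

\bibitem{pbr} A.~Prasad, S.~Balakrishnan, and P.~Ravikumar. A robust univariate mean estimator is all you need. In \emph{AISTATS}, 2020.

\bibitem{nst} G.~Novikov, D.~Steurer, and S.~Tiegel. Robust mean estimation without moments for symmetric distributions. In \emph{NeurIPS}, 2023.

\bibitem{ppn} T.~Peng, A.~Prasadan, and M.~Neykov. Robust mean estimation under star-shaped constraints with heavy-tailed noise. arXiv:2604.05063, 2026.

\bibitem{dorn} Y.~Dorn, A.~Katrutsa, I.~Latypov, and A.~Pudovikov. Fast UCB-type algorithms for stochastic bandits with heavy and super heavy symmetric noise. arXiv:2402.07062, 2024.

\bibitem{puchkin} N.~Puchkin, E.~Gorbunov, N.~Kutuzov, and A.~Gasnikov. Breaking the heavy-tailed noise barrier in stochastic optimization problems. In \emph{AISTATS}, 2024.

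\bibitem{dhl} Y.~Dong, S.~B. Hopkins, and J.~Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. In \emph{NeurIPS}, 2019.

\bibitem{hlz} S.~B. Hopkins, J.~Li, and F.~Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. In \emph{NeurIPS}, 2020.

\bibitem{dgjl} A.~d'Aspremont, L.~El~Ghaoui, M.~I. Jordan, and G.~R.~G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Review}, 49(3), 2007.

\bibitem{hl} S.~B. Hopkins and J.~Li. Mixture models, robustness, and sum of squares proofs. In \emph{STOC}, 2018.

\bibitem{kss} P.~K. Kothari, J.~Steinhardt, and D.~Steurer. Robust moment estimation and improved clustering via sum of squares. In \emph{STOC}, 2018.

\bibitem{kw} J.~Kivinen and M.~K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Information and Computation}, 132(1), 1997.

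\bibitem{ct} E.~Cand\`es and T.~Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Annals of Statistics}, 35(6), 2007.

\bibitem{brt} P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37(4), 2009.

\bibitem{dkpp} I.~Diakonikolas, D.~M. Kane, A.~Pensia, and T.~Pittas. Streaming algorithms for high-dimensional robust statistics. In \emph{ICML}, 2022.

\bibitem{fgrvx} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{Journal of the ACM}, 64(2), 2017.

\bibitem{barker} A.~A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \emph{Australian Journal of Physics}, 18, 1965.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:sens}}\label{app:sens}

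Define the convex function
\[
\psi(y)=\max_{f\in K}\Big\{\ip{f}{y}_W-\tfrac12\|f\|_W^2\Big\}
=\tfrac12\|y\|_W^2-\tfrac12\min_{f\in K}\|f-y\|_W^2 .
\]
By Definition~\ref{def:clip}, the point $F(y+z)$ attains $\psi(y+z)$ up to an additive $a$. Using it as a candidate for $\psi(y)$ gives $\psi(y)\geq\psi(y+z)-a-\ip{z}{F(y+z)}_W$. Hence
\begin{equation}\label{eq:gap}
\EE\ip{z}{F(y+z)}_W\geq\EE\psi(y+z)-\psi(y)-a .
\end{equation}
By Jensen's inequality, the right-hand side is at least $-a$ for every $y$.

Now let $\|y\|_W\leq R$. Put $\theta=1/(4R^2)$ and $z'=z\,\mathbf 1\{z\in\theta K\}$, and let $f_0$ attain $\psi(y)$. Since $K=-K$, we have $\EE z'=0$. Since $z'/\theta\in K$, the point $(1-\theta)f_0+z'$ belongs to $K$. We use it as a candidate for $\psi(y+z)$. The terms linear in $z$ or $z'$ have mean zero, and $\ip{z'}{z}_W=\|z'\|_W^2$, so
\begin{align*}
\EE\psi(y+z)&\geq(1-\theta)\ip{f_0}{y}_W-\tfrac12(1-\theta)^2\|f_0\|_W^2+\tfrac12\EE\|z'\|_W^2\\
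&\geq(1-\theta)\psi(y)+\tfrac12\EE\|z'\|_W^2 .
\end{align*}
We have $\EE\|z\|_W^2=1$ and $\EE\|z\|_W^4=1+2\tr W^2\leq3$. By the Cauchy--Schwarz inequality, $\EE\|z'\|_W^2\geq1-\sqrt{3/48}=3/4$. Also, $\theta\psi(y)\leq\theta R^2/2=1/8$. Therefore $\EE\psi(y+z)-\psi(y)\geq3/8-1/8=1/4$, and~\eqref{eq:gap} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

Write $\eta=\eta_m$, $g_i=(G_i,-G_i)$ and $\mathcal C=\{w:T(w)\in\mathcal D\}$. Let $\Psi_i$ be the maximal value in~\eqref{eq:ftrl}. The convex set $\mathcal C$ contains a strictly positive vector, because $e_1^{\otimes m}\in\mathcal D$ has $\ell_1$ norm $1<s^{m/2}$. Hence $w_i$ is strictly positive. First-order optimality gives, for all $w\in\mathcal C$,
\[
\eta\sum_{j<i}\ip{w}{g_j}+\Ent(w)\leq\Psi_i-\KL(w\,\|\,w_i).
\]
Add $\eta\ip{w}{g_i}$ and maximize over $w$. The Gibbs variational formula and the inequality $e^u\leq1+u+u^2$ for $|u|\leq1$ yield
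\[
\Psi_{i+1}-\Psi_i\leq\log\ip{w_i}{e^{\eta g_i}}\leq\eta\ip{w_i}{g_i}+\eta^2\ip{w_i}{g_i^2},
\]
where the exponential and the square are entrywise. We have $\Psi_1\leq\log(2d^m)$. Every $D$ in the statement equals $T(w)$ for some $w\in\mathcal C$, and $\Psi_{N+1}\geq\eta\sum_i\ip{w}{g_i}$. Summing over $i$ and multiplying by $s^{m/2}/\eta$ proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:stage}}\label{app:stage}

Put $\Delta=(\mu-x)/\sigma$. This vector is $2k$-sparse and $\|\Delta\|_2\leq\tau\leq1$. The clipped gradients are
\[
f_i=F_i(y_i+z_i),\qquad y_i=(X_i-\mu)/\sigma+\Delta .
\]
Write $\avg$ for the average over $i\leq N$, and $\EE_i$ for the expectation given the past before $X_i$ is drawn. The objects $U_i,W_i,\pi_i,K_i,F_i$ are determined by that past. Note that $N\geq N_0\geq\ell^2$ and $e^{-2\ell}\leq\delta/n^2$.

We shall introduce six events (E1)--(E6), each failing with probability at most $\delta/n^2$. We use Gaussian concentration in its usual form: a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.

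\paragraph{Step 1: Theorem~\ref{thm:sens} applies to $K_i$.}
The set $K_i$ is compact and symmetric. The second derivative of $f\mapsto\ip{U_i}{f^{\otimes t}}$ in direction $h$ is
\[
t(t-1)\,q^\top\mat(U_i)\,q\geq0,\qquad q=f^{\otimes(t/2-1)}\otimes h,
\]
by the symmetry of $U_i$. So this function is convex, and it is nonnegative because $\mat(U_i)\succeq0$. The other three constraints in~\eqref{eq:K} are also convex.

For $z\sim\cN(0,I)$, Wick's formula gives
\[
\EE\ip{U_i}{z^{\otimes t}}=(t-1)!!\,\tr\mat(U_i)\leq t^{t/2},\qquad
\EE\|z\|_{W_i}^2=1,\qquad
\EE\sum_j\pi_{i,j}z_j^{2t}=(2t-1)!!\leq t^t .
\]
Since $A/(4R^2)=14\sqrt t$, Markov's inequality shows that $4R^2z$ violates each of the first three constraints with probability at most $1/196$. It violates the fourth with probability at most $2de^{-98t\ell}\leq1/196$. The total is less than $1/48$.

\paragraph{Step 2: the signal survives along the plays $W_i$.}
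Fix $W\in\mathcal W$ and let $\xi$ satisfy the scale condition of Assumption~\ref{as:model}. Let $g\sim\cN(0,W)$ be independent of $\xi$, and put $b=2/\sqrt\alpha$. Then $\PP(\|g\|_2>b)\leq\alpha/4$. Given $\xi$, the variable $\ip{g}{\xi}$ is Gaussian with standard deviation $\|\xi\|_W$. If $\|\xi\|_W>(R-1)\rho$, it lies in $[-\rho b,\rho b]$ with probability at most $b/(R-1)=\alpha/4$. Therefore
\[
\alpha\leq\PP\big(|\ip{g}{\xi}|\leq\rho\|g\|_2\big)\leq\frac\alpha2+\PP\big(\|\xi\|_W\leq(R-1)\rho\big).
\]
We have $\sigma\geq\rho$ and $\|\Delta\|_{W_i}\leq1$. It follows that $\|y_i\|_{W_i}\leq R$ with conditional probability at least $\alpha/2-\eps\geq\alpha/4$. Theorem~\ref{thm:sens} now gives
\[
\EE_i\ip{z_i}{f_i}_{W_i}\geq\alpha/16-a=3a .
\]
Moreover, $|\ip{z_i}{f_i}_{W_i}|\leq A\|z_i\|_{W_i}$, and $\EE_i\exp(\|z_i\|_{W_i}^2/4)\leq\sqrt2$ by Jensen's inequality in an eigenbasis of $W_i$. The centered variables are thus conditionally sub-Gaussian with parameter $O(A)$. By Azuma's inequality, their average is at least $-O(A\sqrt{\ell/N})$ with probability at least $1-e^{-2\ell}$. For large $C_0$ we obtain
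\begin{equation}\tag{E1}
\avg\ip{z_i}{f_i}_{W_i}\geq2a .
\end{equation}

\paragraph{Step 3: moments are bounded in all sparse directions.}
For the learner on $\mathcal U$ we have $\|G_i\|_\infty\leq A^t\ell^{t/2}$. Hence $\eta_t\|G_i\|_\infty\leq1$ when $c_0\leq A^{-t}$. The coordinate marginal of this learner is at most $2\pi_i$. By the AM--GM inequality,
\[
\sum_I(w^+_{i,I}+w^-_{i,I})\prod_{q=1}^tf_{i,I_q}^2\leq2\sum_j\pi_{i,j}f_{i,j}^{2t}\leq2A^{2t}.
\]
For $v\in V$, the tensor $v^{\otimes t}$ belongs to $\mathcal U$ and has $\ell_1$ norm at most $s^{t/2}$. Since $\ip{U_i}{f_i^{\otimes t}}\leq A^t$, Lemma~\ref{lem:regret} gives
\[
\avg\ip{v}{f_i}^t\leq A^t+\frac{s^{t/2}(t+1)\ell}{\eta_tN}+2\eta_ts^{t/2}A^{2t}.
\]
The last term is at most $1/2$ for small $c_0$. The middle term is then at most $1/2$ for large $C_0$. Consequently, with probability one,
\begin{equation}\label{eq:mom}
\avg\ip{v}{f_i}^t\leq2A^t\quad\text{and}\quad\avg\ip{v}{f_i}^2\leq2A^2\qquad\text{for all }v\in V.
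\end{equation}

\paragraph{Step 4: the signal survives in all sparse directions.}
Let $Y_i=(\sum_j\pi_{i,j}z_{i,j}^4)^{1/2}$. Given the past, $\sqrt{Y_i}$ is a $1$-Lipschitz function of $z_i$ with mean at most $3^{1/4}$. Thus $\EE_ie^{c'Y_i}\leq e$ for an absolute constant $c'>0$. The exponential Markov inequality and a union bound give the events
\begin{gather}
\avg Y_i\leq(1+2\ell/N)/c'\leq3/c',\tag{E2}\\
\max_i\|z_i\|_\infty\leq3\sqrt\ell .\tag{E3}
\end{gather}
On (E3), the gains of the learner on $\mathcal W$ satisfy $\|G_i\|_\infty\leq3A\ell$. Hence $\eta_2\|G_i\|_\infty\leq1$ for small $c_0$. The row and column marginals of this learner's matrix $w_i^++w_i^-$ are both at most $4\pi_i$. By the Cauchy--Schwarz inequality and $2t\geq4$,
\[
\sum_{j,l}(w^+_{i,jl}+w^-_{i,jl})f_{i,j}^2z_{i,l}^2
\leq4\Big(\sum_j\pi_{i,j}f_{i,j}^4\Big)^{1/2}Y_i\leq4A^2Y_i .
\]
Apply Lemma~\ref{lem:regret} with $D=uu^\top$, where $u\in V$ is a unit vector. On (E2) and (E3),
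\[
\avg\ip{z_i}{f_i}_{W_i}-u^\top Ju\leq\frac{3s\ell}{\eta_2N}+\frac{12\eta_2sA^2}{c'}\leq a,
\]
again for small $c_0$ and then large $C_0$. Together with (E1), this proves
\begin{equation}\label{eq:re}
u^\top Ju\geq a\|u\|_2^2\qquad\text{whenever }\|u\|_1\leq\sqrt s\,\|u\|_2 .
\end{equation}

\paragraph{Step 5: symmetry gives an estimating equation.}
We show that $\bar f-J\Delta=\avg f_i(1-\ip{z_i}{\Delta})$ is small.

Let $Q_i'$ be the reflection of $Q_i$ about $\mu$, and let $S_i=\min(Q_i,Q_i')$. The measure $S_i$ is symmetric about $\mu$. Both $Q_i$ and $Q_i'$ are within distance $\eps$ of the same symmetric law, so $S_i$ has mass at least $1-2\eps$. Using independent auxiliary randomness, set $b_i=0$ with probability $(dS_i/dQ_i)(X_i)$, and $b_i=1$ otherwise. We include the earlier labels in the past, which does not change $Q_i$. On $\{b_i=0\}$, the observation $X_i$ has the sub-probability law $S_i$. Also $\EE_ie^{b_i}\leq e^{4\eps}$, which gives the event
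\begin{equation}\tag{E4}
\avg b_i\leq4\eps+2\ell/N .
\end{equation}

Next we symmetrize the shifted Gaussian $z_i+\Delta$ by a bounded weight, which is twice Barker's acceptance probability~\cite{barker} for a reflection:
\[
\omega_i=1-\tanh\ip{z_i+\Delta}{\Delta}\in[0,2].
\]
If $\varphi_d$ is the standard Gaussian density, the weighted density of $u=z_i+\Delta$ is
\[
\big(1-\tanh\ip{u}{\Delta}\big)\,\varphi_d(u-\Delta)
=\frac{e^{-\|\Delta\|_2^2/2}\,\varphi_d(u)}{\cosh\ip{u}{\Delta}},
\]
an even function of $u$. The map $F_i$ is odd and bounded, $S_i$ is symmetric about $\mu$, and $z_i$ is independent of $(X_i,b_i)$. Therefore
\begin{equation}\label{eq:zero}
\EE_i\big[(1-b_i)\,\omega_if_i\big]=0 .
\end{equation}
We decompose
\[
\bar f-J\Delta=\underbrace{\avg(1-b_i)\omega_if_i}_{\mathrm I}
+\underbrace{\avg b_i\omega_if_i}_{\mathrm{II}}
+\underbrace{\avg\big(1-\ip{z_i}{\Delta}-\omega_i\big)f_i}_{\mathrm{III}} .
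\]

\emph{Term I.} Let $M_{i,j}=(1-b_i)\omega_if_{i,j}$ and $\lambda=\sqrt{\ell/N}/(4A)$. Then $|\lambda M_{i,j}|\leq\ell/(2\sqrt N)\leq1/2$. We have $e^{u-u^2}\leq1+u$ for $|u|\leq1/2$, so~\eqref{eq:zero} gives $\EE_i\exp(\pm\lambda M_{i,j}-\lambda^2M_{i,j}^2)\leq1$. Except with probability $2de^{-3\ell}\leq\delta/n^2$,
\begin{equation}\tag{E5}
|\avg M_{i,j}|\leq\lambda\avg M_{i,j}^2+\frac{3\ell}{\lambda N}\qquad\text{for all }j .
\end{equation}
By~\eqref{eq:mom} with $v=e_j$, we have $\avg M_{i,j}^2\leq8A^2$. Hence
\[
\|\mathrm I\|_V\leq\sqrt s\,\|\mathrm I\|_\infty\leq14A\sqrt{s\ell/N}.
\]

\emph{Term II.} By H\"older's inequality, \eqref{eq:mom} and (E4),
\[
\|\mathrm{II}\|_V\leq2\,(2A^t)^{1/t}\,(4\eps+2\ell/N)^{1-1/t}\leq C\gamma(N).
\]
Here we used $\ell/N\leq1$ and $1-1/t\geq1/2$.

\emph{Term III.} The function $\tanh$ is $1$-Lipschitz and $|u-\tanh u|\leq u^2$. Thus
\[
|1-\ip{z_i}{\Delta}-\omega_i|\leq\tau^2+\ip{z_i}{\Delta}^2 .
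\]
The variables $\ip{z_i}{\Delta}$ are independent centered Gaussians of variance at most $\tau^2$. Gaussian concentration for the $\ell_4$ norm on $\R^N$ gives the event
\begin{equation}\tag{E6}
\big(\avg\ip{z_i}{\Delta}^4\big)^{1/4}\leq\tau\big(3^{1/4}+2\sqrt\ell\,N^{-1/4}\big)\leq4\tau .
\end{equation}
The Cauchy--Schwarz inequality and~\eqref{eq:mom} now yield $\|\mathrm{III}\|_V\leq17\sqrt2A\tau^2$.

Adding the three bounds, we obtain
\begin{equation}\label{eq:res}
\|\bar f-J\Delta\|_V\leq\beta:=C\big(\gamma(N)+\tau^2\big).
\end{equation}

\paragraph{Step 6: recovery.}
Suppose that all six events hold. The vector $\Delta$ is feasible in the last program of Algorithm~\ref{alg:stage}. By~\eqref{eq:res}, the error $u=\hat\Delta-\Delta$ satisfies
\[
\|Ju\|_V\leq2\beta,\qquad\|u\|_1\leq2\sqrt{2k}\,\tau .
\]
If $\|u\|_1>\sqrt s\|u\|_2$, then $\|u\|_2\leq2\sqrt{2k/s}\,\tau=\tau/8$. Otherwise~\eqref{eq:re} gives
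\[
a\|u\|_2^2\leq\ip{u}{Ju}\leq\|u\|_2\|Ju\|_V\leq2\beta\|u\|_2 .
\]
In both cases, $\|u\|_2\leq\tau/8+2\beta/a$. The point $x^+$ is a nearest $k$-sparse vector to $x+\sigma\hat\Delta=\mu+\sigma u$, and $\mu$ is $k$-sparse. Hence
\[
\|x^+-\mu\|_2\leq2\sigma\|u\|_2\leq\sigma(\tau/4+4\beta/a),
\]
which is the claimed bound. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The median uses at most $n/3$ observations, and $\sum_jN_j\leq2n/3$. We take $c$ small and $C$ large enough that $\eps\leq\alpha/4$ and, for all $j$,
\[
N_j\geq C_0N_0,\qquad N_j\geq2^{j-L}n/6,\qquad\gamma(N_j)\leq\tau_*^2 .
\]

\paragraph{Initial point.}
Fix a coordinate $l$. By the symmetry and scale conditions, each of the events $X_{i,l}\leq\mu_l+\rho$ and $X_{i,l}\geq\mu_l-\rho$ has conditional probability at least $1/2+\alpha/2-\eps\geq1/2+\alpha/4$. By Azuma's inequality, all coordinate medians are within $\rho$ of the corresponding coordinates of $\mu$, except with probability $2d\exp(-\lfloor n/3\rfloor\alpha^2/8)\leq\delta/2$.

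On this event, each coordinate kept by $H_k$ has error at most $\rho$. Suppose that a coordinate $l$ in the support of $\mu$ is dropped. Then some coordinate outside the support is kept, so the median in coordinate $l$ is at most $\rho$ in absolute value, and $|\mu_l|\leq2\rho$. Therefore $\|x_0-\mu\|_2\leq\rho\sqrt{5k}\leq r_0$.

\paragraph{Induction.}
Suppose that $\|x_{j-1}-\mu\|_2\leq r_{j-1}$. Theorem~\ref{thm:stage} applies with $\tau=r_{j-1}/\sigma_j\leq\tau_*$. We have $C_1\tau_*=1/8$ and $\sigma_j\leq\rho+r_{j-1}/\tau_*$. Thus, with conditional probability at least $1-6\delta/n^2$,
\[
\|x_j-\mu\|_2\leq\frac{r_{j-1}}4+\frac{r_{j-1}}8+C_1\rho\gamma(N_j)+\frac{C_1\gamma(N_j)}{\tau_*}\,r_{j-1}
\leq\frac{r_{j-1}}2+C_1\rho\gamma(N_j)=r_j .
\]
The total failure probability is at most $\delta/2+6L\delta/n^2\leq\delta$. Finally,
\begin{align*}
r_L&=2^{-L}r_0+C_1\rho\sum_{j=1}^L2^{j-L}\gamma(N_j)\\
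&\leq\frac{3\rho\sqrt k}{n}+2C_1\rho\,\eps^{1-1/t}+C_1\rho\sqrt{\frac{6k\ell}{n}}\sum_{j=1}^L2^{(j-L)/2},
\end{align*}
and the last sum is less than $4$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first construct a contaminated symmetric law on the line that matches $t+1$ Gaussian moments. We then hide it in a sparse direction. Let $g\sim\cN(0,1)$, let $\varphi$ be its density, and let $h_j$ be the orthonormal Hermite polynomials. Norms of functions are taken with respect to the Gaussian measure.

We use three classical facts, where $q$ is a polynomial of degree at most $m$.
\begin{itemize}
\item Bernstein's inequality: $|q'(0)|\leq(m/r)\max_{[-r,r]}|q|$ for every $r>0$.
\item Hypercontractivity: $\|q\|_4\leq3^{m/2}\|q\|_2$. With H\"older's inequality $\|q\|_2^3\leq\|q\|_1\|q\|_4^2$, it gives $\|q\|_2\leq3^m\|q\|_1$.
\item The Hermite identities: $\EE h_j(g+y)=y^j/\sqrt{j!}$, and $\EE h_j(\ip{u}{z})h_l(\ip{u'}{z})=\mathbf 1\{j=l\}\ip{u}{u'}^j$ for unit vectors $u,u'$ and $z\sim\cN(0,I)$.
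\end{itemize}

\paragraph{Step 1: odd moments.}
Put
\[
b=\frac{\eps^{-1/t}}{10}\geq1,\qquad r=\frac{b\sqrt t}{2},\qquad
\zeta=\frac{\eps r}{t+1}\geq\frac{\eps^{1-1/t}}{30\sqrt t}.
\]
Note that $\zeta\leq\min\{r,0.01\}$. By Bernstein's inequality and the Hahn--Banach and Riesz theorems, there is a signed measure $\beta$ on $[-r,r]$ of total variation at most $(t+1)/r$ such that $\int q\,d\beta=q'(0)$ whenever $\deg q\leq t+1$. Replacing $\beta$ by its odd part preserves both properties, so we take $\beta$ odd.

Let $\Lambda$ be the convolution of $\cN(0,1)$ with the uniform law on $[-\zeta,\zeta]$. Define
\[
\nu=\zeta\,\beta*\Lambda,\qquad\bar\nu=\zeta\,|\beta|*\Lambda .
\]
The measure $\bar\nu$ is even and has mass $\eps'\leq\eps$. The measure $\bar\nu+\nu$ is nonnegative and has the same mass. For $\deg q\leq t+1$,
\begin{equation}\label{eq:odd}
\int q\,d\nu=\zeta\int q'\,d\Lambda=\tfrac12\big(\EE q(g+\zeta)-\EE q(g-\zeta)\big).
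\end{equation}

\paragraph{Step 2: even moments.}
The measure $\bar\nu$ is a mixture of the laws $\cN(y,1)$ with $|y|\leq2r=b\sqrt t$. Expanding a polynomial $q$ of degree at most $t$ in the Hermite basis gives
\[
\Big|\int q\,d\bar\nu\Big|\leq\eps\|q\|_2\Big(\sum_{j\leq t}\frac{b^{2j}t^j}{j!}\Big)^{1/2}
\leq\eps\,(3\sqrt e\,b)^t\|q\|_1\leq\tfrac14\|q\|_1 .
\]
By the Hahn--Banach theorem in $L^1$, there is a function $\kappa$ with $|\kappa|\leq1/4$ such that $\int q\kappa\varphi\,dx=\int q\,d\bar\nu$ whenever $\deg q\leq t$. Since $\bar\nu$ is even, we may take $\kappa$ even. The identity then extends to degree $t+1$, because both sides vanish on the odd monomial $x^{t+1}$.

Define
\[
S=\tfrac12\cN(\zeta,1)+\tfrac12\cN(-\zeta,1)-\kappa\varphi\,dx .
\]
Its density is $(e^{-\zeta^2/2}\cosh(\zeta x)-\kappa(x))\varphi(x)\geq0$. It is even and has mass $1-\eps'$. The probability law $S/(1-\eps')$ is sub-Gaussian with an absolute constant, and its variance is at most $(1+\zeta^2+1/4)/0.99\leq2$.

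By~\eqref{eq:odd} and the choice of $\kappa$, the probability law $S+(\bar\nu+\nu)$ has the same moments as $\cN(\zeta,1)$ up to order $t+1$. Let $\Gamma$ be its translate by $-\zeta$. Then $\Gamma$ is an $\eps'$-contamination of a law symmetric about $-\zeta$, and it matches the first $m=t+1$ moments of $\cN(0,1)$.

Write the density of $\Gamma$ as $(1+\phi)\varphi$. The law $\Gamma$ is dominated by a constant times a mixture of unit-variance Gaussians with bounded means. Hence $\chi:=\|\phi\|_2$ is finite, and it depends only on $\eps$ and $t$. The Hermite coefficients of $\phi$ vanish up to degree $m$.

\paragraph{Step 3: sparse directions.}
Let $h=6(B+m+2)$ and $k>2h$. Two independent uniform $k$-subsets of $[d]$ share at least $h$ elements with probability at most $(k^2/d)^h\leq d^{-h/3}$. By a union bound, there are $d^{h/6}=d^{B+m+2}$ such subsets with pairwise intersections smaller than $h$. Let $\mathcal S$ be the family of their indicator vectors divided by $\sqrt k$. Distinct $u,u'\in\mathcal S$ satisfy $0\leq\ip{u}{u'}\leq h/k<1/2$.

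For $u\in\mathcal S$, let $Q_u$ have density $1+\phi_u$ with respect to $\cN(0,I)$, where $\phi_u(x)=\phi(\ip{u}{x})$. Then $Q_u\in\mathcal Q_{k,\eps}$, with center $-\zeta u$ and sub-Gaussian noise. By the Hermite identities,
\begin{equation}\label{eq:corr}
\|\phi_u\|_2=\chi,\qquad|\EE\,\phi_u(z)\phi_{u'}(z)|\leq\chi^2(h/k)^{m+1}\quad(u\neq u').
\end{equation}

\paragraph{Step 4: counting.}
Let $n\leq(k/h)^{m+1}/(4\chi^2)$. For a query $q$, let $p_0$ and $p_u$ be its means under $\cN(0,I)$ and $Q_u$, and let $\Var q$ be its variance under $\cN(0,I)$. Say that $q$ \emph{exposes} $u$ if $p_0$ is not a valid answer of $\mathrm{VSTAT}(n)$ for $Q_u$. In that case,
\[
\Var q\leq p_0(1-p_0)\leq p_u(1-p_u)+|p_u-p_0|<2n(p_u-p_0)^2 .
\]
If $\Var q=0$, no vector is exposed. Otherwise, suppose that $M\geq1$ exposed vectors have the same sign of $p_u-p_0=\EE[\phi_u(z)(q(z)-p_0)]$. We sum over these vectors and apply the Cauchy--Schwarz inequality and~\eqref{eq:corr}. This gives
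\[
\frac{M^2}{2n}\leq\chi^2M+\chi^2M^2(h/k)^{m+1}\leq\chi^2M+\frac{M^2}{4n}.
\]
Hence $M\leq4n\chi^2\leq k^{m+1}$, and each query exposes at most $2k^{m+1}$ vectors.

Let the oracle answer $p_0$ whenever this answer is valid. Fix the randomness of the algorithm and consider its run when every answer is $p_0$. Its run on $Q_u$ is the same for all but at most $2d^Bk^{m+1}$ vectors $u$. The centers $-\zeta u$ are more than $\zeta$ apart, so the output of this run is within $\zeta/2$ of at most one center. For uniform $u\in\mathcal S$, the probability of error at most $\zeta/2$ is therefore at most
\[
\frac{2d^Bk^{m+1}+1}{d^{B+m+2}}\leq\frac3d<\frac12 .
\]
Since $m+1=t+2$ and $\zeta/2\geq\eps^{1-1/t}/(60\sqrt t)$, this proves the first claim.

For the second claim, let $\zeta$ be twice the target error and take
\[
\Gamma=(1-\eps)\,\cN(-\zeta,1)+\eps\,\cN\big((1-\eps)\zeta/\eps,\,1\big).
\]
This law has mean zero and finite $\chi$. Steps 3 and 4 apply with $m=1$ and give the threshold $ck^2$. \qed

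\end{document}
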